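\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\leL}{\leq_{\mathsf L}}
\newcommand{\geL}{\geq_{\mathsf L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\MSPE}{MSPE}
\allowdisplaybreaks

\title{Forward Gradient Descent with Repeated Sampling:\\ Exact Risk in Any Order and Faster Rates by Selective Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
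\maketitle

\begin{abstract}
Forward gradient descent (FGD) trains a model from forward passes alone. In the linear model with $d$ parameters and $n$ samples, Dexheimer and Schmidt-Hieber showed that $\ell\le d$ consecutive FGD steps per sample give a prediction error of order $d^2/(\ell n)$, up to a squared condition number. We replace their bound by the exact leading term of the risk of the averaged iterates. We then prove that this term is the same for every data-independent order of the repetitions, which settles the case of training with $\ell$ epochs. Finally, we show that the rate itself improves if the repetitions are spent on samples with large residuals. For Gaussian noise and an average of $O(\ell)$ forward passes per sample, it becomes $d^2/(\ell n\log(ed/\ell))$, and no procedure with this budget has a better rate.
\end{abstract}

\section{Introduction}

Gradient-based training of a neural network needs a backward pass, for which no convincing counterpart is known in the brain. This has motivated learning rules that only send information forward. One of them is forward gradient descent (FGD) \cite{baydin}. It replaces the gradient $\nabla L$ of the loss on a training sample by the unbiased estimate $(\nabla L^\top\xi)\xi$, with $\xi$ a standard normal vector. The scalar $\nabla L^\top\xi$ is available after one forward pass.

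The statistical cost of this replacement has been studied for $n$ independent samples from the linear model $Y=X^\top\theta_\star+\ep$ in $\R^d$. Bos and Schmidt-Hieber \cite{bos} obtained the rate $d^2\log(d)/n$ for FGD, whereas stochastic gradient descent (SGD) has the rate $d/n$. Lower bounds for related query models are given in \cite{duchi,koolen}. It was conjectured in \cite{bos} that using each sample $\ell\le d$ times, for example in several epochs, yields $d^2/(\ell n)$ up to logarithms.

Dexheimer and Schmidt-Hieber \cite{dsh} proved this for FGD($\ell$), in which the $\ell$ steps on a sample are consecutive. Let $\Sigma=\E[XX^\top]$ have rank $s$, largest eigenvalue $\lambda_{\max}$ and smallest non-zero eigenvalue $\lambda$. For $\|X\|^2\le b$ and unit noise variance, their Theorem 3.1 with the smallest admissible constants bounds the mean squared prediction error (MSPE) of the last iterate by
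\begin{equation}\label{eq:dsh}
\Big(\frac{1+c_0}{n+1+c_0}\Big)^2\MSPE(\theta_0)+\frac{64b}{\lambda^2}\Big(\lambda_{\max}+\frac{\tr\Sigma}{\ell}\Big)\frac{n}{(n+1+c_0)^2},
\end{equation}
where $c_0=6b\lambda^{-2}(2\lambda_{\max}+\tr\Sigma/\ell)$. To our knowledge this is the best available bound for FGD with repeated sampling. Its authors observe in simulations that $\ell$ epochs perform like FGD($\ell$), and note that a proof needs different methods. They also suggest, without analysis, that preferring samples with large residuals could help.

This paper sharpens \eqref{eq:dsh} and addresses both points.
\begin{itemize}
\item Under the assumptions of \cite{dsh}, averaged FGD($\ell$) satisfies a nonasymptotic bound with leading term
\begin{equation}\label{eq:lead}
\frac1n\Big(s+\frac{s+\tr(\Sigma)\tr(\Sigma^+)}{\ell}\Big).
\end{equation}
With $\kappa=\lambda_{\max}/\lambda$, this is at most of order $(s+\kappa s^2/\ell)/n$, while \eqref{eq:dsh} can be of order $\kappa^2(s+s^2/\ell)/n$.
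\item For \emph{every} data-independent order in which each sample occurs $\ell$ times, \eqref{eq:lead} is the exact first-order risk, including the constant. This proves the conjecture of \cite{bos} for multiple epochs. The result extends to misspecified models. It also shows that spacing the repetitions can shorten the initial phase by a factor of up to $\kappa$, apart from logarithms.
\item If only samples with large residuals are repeated, then for Gaussian noise $O(n\ell)$ forward passes give the rate
\[\frac{d^2}{\ell n\log(ed/\ell)}.\]
We prove a matching minimax lower bound over all adaptive allocations. For uniform noise the gain is polynomial in $d/\ell$.
\end{itemize}

Iterate averaging goes back to \cite{polyak}, and our first proof follows the stationary covariance approach to SGD in \cite{bach,jain}. Multi-pass SGD for least squares has been analyzed for cyclic order \cite{rosasco} and for sampling with replacement \cite{lin}. Stability bounds for general data-independent orders appear in \cite{niko}. These works use exact sample gradients. We treat general orders by viewing the whole trajectory as the solution of one linear system, to which different samples contribute independent terms. The norm in which this system concentrates is a discrete version of the half-derivative norm used for parabolic equations \cite{kaplan}. Concentrating effort on extreme responses is known from selective genotyping \cite{lander} and from online censoring \cite{berberidis}.

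Section \ref{sec:model} describes the model. The risk for data-independent orders is the subject of Section \ref{sec:mspe}, selective repetition is treated in Section \ref{sec:sel}, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\I$ for the identity, $\leL$ for the Loewner order and $\Sigma^+$ for the Moore--Penrose inverse. The Euclidean and operator norms are $\|\cdot\|$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $c,C$ denote positive absolute constants. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\section{Mathematical Model and the Effect of One Sample}\label{sec:model}

Let $(X_i,Y_i)$, $i\in[n]$, be iid copies of $(X,Y)$, where
\[Y=X^\top\theta_\star+\ep,\qquad \|X\|^2\le b,\qquad \Sigma\neq0.\]
Unless stated otherwise, $\ep$ is independent of $X$, centered, and has variance $\sigma^2$. The risk of an estimator is $\MSPE(\hat\theta)=\E\|\hat\theta-\theta_\star\|_\Sigma^2$. The initialization $\theta_0$ is independent of all other randomness and has finite risk. An \emph{FGD step} on a pair $(x,y)$ with learning rate $\alpha$ is
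\begin{equation}\label{eq:step}
\theta\ \mapsto\ \theta+\alpha(y-x^\top\theta)(x^\top\xi)\xi,
\end{equation}
with a new independent $\xi\sim\mathcal N(0,\I)$ in each step. The central quantity is
\begin{equation}\label{eq:V}
\cV_\ell=\Big(1+\frac1\ell\Big)\E[\ep^2X^\top\Sigma^+X]+\frac{\tr\Sigma^+}{\ell}\,\E[\ep^2\|X\|^2].
\end{equation}
For independent noise, $\cV_\ell/n$ is $\sigma^2$ times \eqref{eq:lead}.

Almost surely $X$ lies in the range of $\Sigma$. Projecting \eqref{eq:step} onto this range gives an FGD step in dimension $s$ and does not change the MSPE. \emph{In the proofs of all upper bounds we therefore assume $d=s$, so that $\Sigma\geL\lambda\I$.} Note that $s\lambda\le\tr\Sigma\le b$.

\subsection{Consecutive steps on one sample}

\begin{lemma}\label{lem:one}
Let $a=\alpha\|x\|^2\le2/3$ and $\gamma=\alpha\ell$. Then $\ell$ consecutive FGD steps on $(x,y)$ map $\theta$ to $\theta+(y-x^\top\theta)D$, where the random vector $D$ does not depend on $(y,\theta)$. It satisfies $\E D=wx$ with $w=(1-(1-a)^\ell)/\|x\|^2$ (and $w=\gamma$ if $x=0$). Moreover,
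\[\gamma\Big(1-\frac{\gamma\|x\|^2}2\Big)\le w\le\gamma,\qquad \E[DD^\top]\leL\gamma^2\Big(\Big(1+\frac1\ell\Big)xx^\top+\frac{\|x\|^2}{\ell}\I\Big).\]
\end{lemma}

\begin{proof}
Assume $x\ne0$. Put $z_r=x^\top\xi_r$ and $P_r=\prod_{j\le r}(1-\alpha z_j^2)$, and let $\xi_r^\perp$ be the component of $\xi_r$ orthogonal to $x$. Step $r$ multiplies the residual by $1-\alpha z_r^2$. Hence
\[D=\alpha\sum_{r=1}^\ell P_{r-1}z_r\xi_r=(1-P_\ell)\frac{x}{\|x\|^2}+\alpha\sum_{r=1}^\ell P_{r-1}z_r\xi_r^\perp .\]
The $\xi^\perp_r$ are centered and independent of each other and of $z_1,\dots,z_\ell$. Furthermore $\E P_r=(1-a)^r$ and $\E P_r^2=((1-a)^2+2a^2)^r\le1$. This gives the formula for $w$, and its bounds follow from $\ell a-\ell^2a^2/2\le1-(1-a)^\ell\le\ell a$. It also gives $\operatorname{Var}(P_\ell)\le2\ell a^2$. The two summands of $D$ thus have second moment matrices at most $(\gamma^2+2\gamma^2/\ell)xx^\top$ and $(\gamma^2/\ell)(\|x\|^2\I-xx^\top)$, and their cross moment vanishes.
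\end{proof}

The mean in Lemma \ref{lem:one} agrees with the bias formula in \cite[Theorem 2.1]{dsh}. It reveals a limitation of consecutive repetition. Suppose that $\|X\|^2=b$, that all learning rates are at most $2/(3b)$, and that $\theta_0-\theta_\star$ is a fixed eigenvector of $\Sigma$ for the eigenvalue $\lambda$. Since $0\le w\le1/b$, every fixed convex combination $\hat\theta$ of FGD($\ell$) iterates has
\begin{equation}\label{eq:massed}
\MSPE(\hat\theta)\ge(1-\lambda/b)^{2n}\MSPE(\theta_0).
\end{equation}
So FGD($\ell$) needs of the order of $b/\lambda$ samples to make progress, however large $\ell$ is.

\section{Prediction error}\label{sec:mspe}

We begin with FGD($\ell$), under exactly the assumptions of \cite{dsh}. The proof is in Appendix \ref{app:cons}.

\begin{theorem}\label{thm:cons}
Let $\theta_k$ be obtained from $\theta_{k-1}$ by $\ell$ FGD steps on $(X_k,Y_k)$ with a constant learning rate $\alpha$, and assume $\eta:=\alpha b(3\ell+s)\le1$. For $0\le n_0<n$, the average $\bar\theta$ of $\theta_{n_0+1},\dots,\theta_n$ satisfies
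\[\MSPE(\bar\theta)\le\frac{e^{-\alpha\ell\lambda n_0}}{\alpha\ell\lambda(n-n_0)}\MSPE(\theta_0)+(1+4\eta)\frac{\cV_\ell}{n-n_0}.\]
\end{theorem}

To compare with \eqref{eq:dsh}, take $\sigma=1$, $\eta=1$ and $n_0=\lfloor n/2\rfloor$. Then $1/(\alpha\ell\lambda)\le c_0$ and $\cV_\ell\le2b\lambda^{-2}(\lambda_{\max}+\tr\Sigma/\ell)$. For $n\ge c_0$, each of our two terms is therefore at most an absolute multiple of its counterpart in \eqref{eq:dsh}. For $n<c_0$, the bound \eqref{eq:dsh} exceeds $\MSPE(\theta_0)/4$. The first term now decays exponentially, and the second is smaller by a factor of up to $\kappa^2$.

We turn to general orders. Let $T=n\ell$. A \emph{schedule} is a fixed sequence $i_1,\dots,i_T$ in which each $i\in[n]$ occurs exactly $\ell$ times. Independently randomized schedules are covered by conditioning. We say that the schedule has \emph{burst size at most} $m\ge1$ if
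\begin{equation}\label{eq:burst}
\#\{t\in J:i_t=i\}\le m+|J|/n\qquad\text{for all }i\in[n]\text{ and all integer intervals }J.
\end{equation}
Every schedule satisfies this with $m=\ell$. A schedule of $\ell$ epochs, each in an arbitrary order, satisfies it with $m=2$, because an interval with $k$ occurrences of $i$ contains at least $k-2$ full epochs.

Let $L$ be an almost sure bound on $X^\top\Sigma^+X$. One can always take $L=b/\lambda$. Unlike $b/\lambda$, the best $L$ does not change under invertible linear transformations of $X$. For example, $L=3s$ is admissible for every injective linear image of the uniform distribution on $[-1,1]^s$.

\begin{theorem}\label{thm:any}
There are absolute constants $c,C>0$ such that the following holds. Assume about the noise only that $\E[\ep X]=0$ and $\E[\ep^2|X]\le\sigma^2$. Given a schedule with burst size at most $m$, let $\theta^{(0)}=\theta_0$ and let $\theta^{(t)}$ be obtained from $\theta^{(t-1)}$ by one FGD step on $(X_{i_t},Y_{i_t})$ with learning rate $\alpha$ and direction $\xi_t$. Let $\bar\theta$ be the average of $\theta^{(T_0+1)},\dots,\theta^{(T)}$, where $1\le T_0\le T/2$. Put
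\[\delta_1=\Big(\alpha bm\log T+\frac Ln\Big)\log T,\qquad\delta_2=\alpha bs\log T.\]
If $\alpha\lambda T_0\ge6\log T$ and $\delta_1+\delta_2\le c$, then
\begin{equation}\label{eq:any}
\Big(\sqrt{\MSPE(\bar\theta)}-\sqrt{\frac{\cV_\ell}n}\Big)^2\le C\bigg(\frac{T_0}{T}\frac{\cV_\ell}{n}+\sigma^2(\delta_1+\delta_2)\Big(\delta_1+\frac{b\tr\Sigma^+}{T}\Big)+\frac{\MSPE(\theta_0)}{T^2}\bigg).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:any}. The bound is two-sided. Fix $\ell$ and the distribution of the data, and choose $\alpha=T^{-3/4}$ and $T_0=\lceil T^{7/8}\rceil$, which requires no knowledge of $\Sigma$ or $b$. The right-hand side of \eqref{eq:any} is then $o(1/n)$. Consequently,
\begin{equation}\label{eq:limit}
n\MSPE(\bar\theta)\longrightarrow\cV_\ell\qquad\text{uniformly over all schedules.}
\end{equation}
Epochs and consecutive repetition thus have the same first-order risk, in line with the simulations in \cite{dsh}. For independent noise, further repetitions stop paying off at $\ell\asymp\tr(\Sigma)\tr(\Sigma^+)/s$. This number is at least $s$ and can be of order $\kappa s$. It may therefore far exceed both $d$ and the threshold $\tr\Sigma/\lambda_{\max}$ suggested by the upper bound \eqref{eq:dsh}.

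The order does affect how early \eqref{eq:limit} sets in. Suppose that the noise is independent, $b\asymp\tr\Sigma$ and $L\asymp s$. Take $T_0=\lceil T/\log T\rceil$ and $\alpha=6\log T/(\lambda T_0)$. For epochs, $\delta_1+b\tr\Sigma^+/T$ is at most $\cV_\ell/(\sigma^2n)$ up to logarithmic factors. Apart from the term $\MSPE(\theta_0)/T^2$, the right-hand side of \eqref{eq:any} is then negligible against $\cV_\ell/n$ once
\[n\ \ge\ \Big(s+\frac{s\tr\Sigma}{\ell\lambda}\Big)(\log T)^{C}.\]
With $\ell\asymp\tr\Sigma/\lambda$ epochs, FGD attains the rate $\sigma^2s/n$ from $s(\log T)^C$ samples on. By \eqref{eq:massed}, consecutive repetition can need $\kappa s$ samples. If $\kappa$ is bounded, the displayed condition suffices for every schedule.

\section{Selective repetition}\label{sec:sel}

For $\Sigma=\I$ and $\ell\le d$, every schedule gives the rate $d^2/(\ell n)$ in \eqref{eq:limit}. We now let the number of repetitions depend on the residual.

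Assume that $\ep$ is independent of $X$ and has a symmetric log-concave density $f$. Fix $1\le\ell\le s$ and define $q$, $\tau\ge0$ and $h$ by
\[q=\frac\ell s,\qquad\PP(|\ep|>\tau)=q,\qquad h=\frac{q}{2f(\tau)}.\]
\emph{Selective FGD} treats the $k$-th sample as follows. One forward pass gives the residual $\rho_k=Y_k-X_k^\top\theta_{k-1}$. If $|\rho_k|\le\tau$, then $\theta_k=\theta_{k-1}$. Otherwise $\theta_k$ results from $s$ FGD steps on the pair $(X_k,Y_k-\tau\sign\rho_k)$ with learning rate
\[\alpha_k=\frac{4}{\ell\lambda(k+k_0)},\qquad k_0=\frac{28bs}{\ell\lambda}.\]

\begin{theorem}\label{thm:sel}
Let $\tilde\theta$ be the average of the selective FGD iterates $\theta_k$, $0\le k<n$, with weights proportional to $k+k_0$. Then
\[\MSPE(\tilde\theta)\le\Big(\frac{k_0}{n}\Big)^2\MSPE(\theta_0)+192\,h^2\,\frac{s\tr\Sigma}{\lambda\ell n}.\]
The expected total number of forward passes is at most $\ell\big(23n+3k_0\MSPE(\theta_0)/h^2\big)$.
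\end{theorem}

The proof is in Appendix \ref{app:sel}. In the leading term, $h^2$ has taken the place of the noise variance. For Gaussian noise, the standard bounds on the Mills ratio give $h\asymp\sigma/(1+\tau/\sigma)$ and $\log(e/q)\asymp1+\tau^2/\sigma^2$. Hence
\[h^2\asymp\frac{\sigma^2}{\log(es/\ell)}.\]
For uniform noise, $h^2=3\sigma^2\ell^2/s^2$. With $\Sigma=\I$ and $\ell=1$, the leading term is then $576\sigma^2/n$, and the dimension only enters through the length of the initial phase. This does not contradict the minimax rate $d/n$, which refers to Gaussian noise.

The logarithmic gain for Gaussian noise is the best possible. A \emph{query procedure} receives all labels $Y_1,\dots,Y_n$ and may use independent randomness. It repeatedly chooses $i\in[n]$ and $v\in\R^d$ on the basis of everything seen so far, observes $X_i^\top v$, and eventually returns an estimator. It may revisit samples at will. A forward pass can be reproduced by two queries, so all methods in this paper are query procedures.

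\begin{theorem}\label{thm:low}
Let $X$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, let $\ep\sim\mathcal N(0,\sigma^2)$, $1\le\ell\le d$ and $R>0$. If a query procedure makes at most $n\ell$ queries in expectation whenever $\|\theta_\star\|\le R$, then its estimator satisfies
\[\sup_{\|\theta_\star\|\le R}\MSPE(\hat\theta)\ge\Big(\frac{\pi^2}{R^2}+\frac{40\,n\ell\log(ed/\ell)}{\sigma^2d^2}\Big)^{-1}.\]
\end{theorem}

The proof is in Appendix \ref{app:low}. This design has $\Sigma=\I$ and $b=d$, so Theorem \ref{thm:sel} applies to it. Let $R=\sigma$, $\theta_0=0$ and $n\ge d^2\log(ed/\ell)/\ell$. Selective FGD then uses at most $Cn\ell$ queries in expectation. Applying Theorem \ref{thm:low} with $\min(C\ell,d)$ in place of $\ell$ (more than $d$ queries on one sample are redundant) shows that the minimax risk for this budget is of the exact order
\[\frac{\sigma^2d^2}{\ell n\log(ed/\ell)}.\]

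\section{Conclusion}\label{sec:conc}

We have separated the roles of order and allocation in repeated sampling. If every sample is used $\ell$ times, averaged FGD has first-order risk $\cV_\ell/n$ in any data-independent order, and spacing the repetitions can shorten the initial phase. Allocating the repetitions by residual improves the rate, for Gaussian noise by exactly the factor $\log(ed/\ell)$.

Our results concern averaged iterates, whereas \eqref{eq:dsh} concerns the last iterate. Theorem \ref{thm:cons} suggests that the logarithms in the conditions of Theorem \ref{thm:any} can be removed. Selective FGD uses a quantile of the noise distribution, and we have not analyzed how to estimate it during training. We also do not treat the further proposal in \cite{dsh} to select samples after seeing the directions $\xi$.

\appendix

\section{Proving Theorem \ref{thm:cons}}\label{app:cons}

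The main step is to bound the trace of the stationary error covariance. The mean dynamics need not commute with $\Sigma$, and we avoid a loss from this by testing the stationary equation against the positive part of a shifted solution.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Write $\gamma=\alpha\ell$, $\beta=1+1/\ell\le2$ and $e_k=\theta_k-\theta_\star$, so that $\eta=\gamma b(3+s/\ell)$. By Lemma \ref{lem:one},
\[e_k=(\I-D_kX_k^\top)e_{k-1}+\ep_kD_k\]
with iid pairs $(X_k,D_k)$ independent of the noise. The matrix $H=\E[DX^\top]=\E[wXX^\top]$ is symmetric and
\begin{equation}\label{eq:H}
\gamma(1-\gamma b/2)\Sigma\leL H\leL\gamma\Sigma\leL\I.
\end{equation}
Put $\cM(B)=\E[(X^\top BX)XX^\top]$, $B_k=\E[e_ke_k^\top]$ and $R_k=\tr(\Sigma B_k)$. Lemma \ref{lem:one} gives
\begin{align}
B_k&=B_{k-1}-HB_{k-1}-B_{k-1}H+\E[(\sigma^2+X^\top B_{k-1}X)DD^\top]\notag\\
&\leL B_{k-1}-HB_{k-1}-B_{k-1}H+\gamma^2\beta\big(\sigma^2\Sigma+\cM(B_{k-1})\big)+\frac{\gamma^2}\ell\big(\sigma^2\tr\Sigma+bR_{k-1}\big)\I.\label{eq:B}
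\end{align}
Taking traces and using $\gamma b(1+\beta+s/\ell)\le\eta\le1$, we find
\begin{equation}\label{eq:trB}
\tr B_k\le\tr B_{k-1}-\gamma R_{k-1}+\gamma\eta\sigma^2\tr\Sigma/b.
\end{equation}
By linearity, $e_k$ is the sum of the solution with zero noise and the solution with $e_0=0$. The latter is centered given the covariates, the directions and $\theta_0$. The risks of the two parts therefore add up, and we treat them separately.

\emph{Zero noise.} Since $R_k\ge\lambda\tr B_k$, inequality \eqref{eq:trB} with $\sigma=0$ yields
\[\gamma\sum_{k\ge n_0}R_k\le\tr B_{n_0}\le e^{-\gamma\lambda n_0}\MSPE(\theta_0)/\lambda.\]
Jensen's inequality gives the first term of the theorem.

\emph{Zero initial error.} The map $B_{k-1}\mapsto B_k$ does not depend on $k$ and preserves the Loewner order. As $B_0=0$, the sequence $B_k$ increases. It is bounded by \eqref{eq:trB}, and its limit $B$ satisfies $b\tr(\Sigma B)\le\eta\sigma^2\tr\Sigma$. Passing to the limit in \eqref{eq:B} gives
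\[HB+BH\leL\gamma^2\beta\sigma^2\Sigma+\gamma^2\beta\cM(B)+a\I,\qquad a=\gamma^2(1+\eta)\sigma^2\tr\Sigma/\ell.\]
Let $t=\gamma\beta\sigma^2/(2-\eta)$ and $B'=B-t\I$. From \eqref{eq:H} and $\cM(\I)\leL b\Sigma$ we get $2H-\gamma^2\beta\cM(\I)\geL\gamma(2-\eta)\Sigma$. Hence
\[HB'+B'H\leL\gamma^2\beta\cM(B')+a\I.\]
Let $G$ be the positive part of $B'$, so that $GB'=B'G=G^2$ and $B'\leL G$. Multiplying by $G$ and taking traces,
\[2\tr(GHG)\le\gamma^2\beta\,\E[(X^\top GX)^2]+a\tr G\le\gamma^2\beta b\tr(G\Sigma G)+a\tr G.\]
Thus $\gamma(2-\eta)\tr(G\Sigma G)\le a\tr G$. The Cauchy--Schwarz inequality $(\tr G)^2\le\tr(G\Sigma G)\tr\Sigma^{-1}$ now shows $\tr G\le a\tr\Sigma^{-1}/(\gamma(2-\eta))$. Therefore
\[\tr B\le ts+\tr G\le\frac{\gamma(1+\eta)}{2-\eta}\cV_\ell.\]
For $k\ge j$ we have $\E[e_k|e_j]=(\I-H)^{k-j}e_j$. The matrices $H(\I-H)^r$, $r\ge0$, are positive semi-definite and sum to $\I$. The average $\bar e$ thus satisfies
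\[\E[\bar e^\top H\bar e]\le\frac{2}{(n-n_0)^2}\sum_{n_0<j\le k\le n}\tr\big(H(\I-H)^{k-j}B_j\big)\le\frac{2\tr B}{n-n_0}.\]
By \eqref{eq:H} and $\gamma b\le\eta/3$,
\[\E\|\bar e\|_\Sigma^2\le\frac{1+\eta}{(1-\eta/2)(1-\eta/6)}\,\frac{\cV_\ell}{n-n_0}.\]
The prefactor is convex on $[0,1]$, with values $1$ and $24/5$ at the endpoints. It is therefore at most $1+4\eta$.
\end{proof}

\section{Proving Theorem \ref{thm:any}}\label{app:any}

For a general schedule the current iterate may depend on all samples, and there is no closed recursion for its second moments. We compare the entire trajectory with that of gradient descent on the population risk.

For small $c$, the assumptions imply $\alpha bs\le1/3$ and $1/(\alpha\lambda)\le T$. In particular
\begin{equation}\label{eq:crude}
s\le bs/\lambda\le T,\qquad\bar g:=\log\frac{e}{\alpha\lambda}\le3\log T.
\end{equation}
Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$. Write $x_t=X_{i_t}$, $I_i=\{t:i_t=i\}$ and $\Lambda=\alpha bm\bar g+L/n$. On square summable sequences $u=(u_t)_{t\in\mathbb Z}$ in $\R^s$, define
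\[(\cL u)_t=u_{t+1}-(\I-\alpha\Sigma)u_t,\qquad(\Delta u)_t=\alpha(x_tx_t^\top-\Sigma)u_t\ \text{ for }t\in[T],\]
and $(\Delta u)_t=0$ for other $t$. On coordinate $j$, the operator $\cL$ is the Fourier multiplier $e^{\mathrm i\omega}-r_j$, where $r_j=1-\alpha\lambda_j\in(0,1)$. Let $\cH=(\cL^\top\cL)^{1/2}$, whose multiplier is $|1-r_je^{\mathrm i\omega}|\ge\alpha\lambda_j$. Set
\[\|u\|_+^2=\langle u,\cH u\rangle,\qquad\|u\|_-^2=\langle u,\cH^{-1}u\rangle.\]
By Parseval's identity,
\begin{equation}\label{eq:norms}
\|\cL u\|_-=\|u\|_+,\qquad\alpha\lambda\|u\|^2\le\alpha\sum_t\|u_t\|_\Sigma^2\le\|u\|_+^2,\qquad\|u\|_-^2\le\frac{\|u\|^2}{\alpha\lambda}.
\end{equation}

\begin{lemma}\label{lem:kernel}
The $(t,t')$ block of $\cH^{-1}$ is a diagonal matrix $G(t-t')$ with nonnegative entries, and $G(0)\leL\bar g\I$. For each $i$, all row sums of the matrix
\[\Gamma_i=\big(\alpha X_i^\top G(t-t')X_i\big)_{t,t'\in I_i}\]
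are at most $\Lambda$. In particular $\|\Gamma_i\|\le\Lambda$.
\end{lemma}

\begin{proof}
We have $(1-z)^{-1/2}=\sum_{l\ge0}a_lz^l$ with $a_l=4^{-l}\binom{2l}{l}$. These coefficients are positive and decreasing, and $a_l^2\le1/l$ for $l\ge1$. Since $|1-r_je^{\mathrm i\omega}|^{-1}=|\sum_la_lr_j^le^{\mathrm il\omega}|^2$, the $j$-th entry of $G(k)$ is
\[g_j(k)=\sum_{l\ge0}a_la_{l+|k|}r_j^{2l+|k|}.\]
It is positive and decreasing in $|k|$. Moreover $g_j(0)\le1+\sum_{l\ge1}r_j^l/l\le\bar g$, and setting $\omega=0$ gives $\sum_kg_j(k)=1/(\alpha\lambda_j)$. For $0<y<g_j(0)$, the set $\{t':g_j(t-t')>y\}$ is an interval. Applying \eqref{eq:burst} to it and integrating over $y$ yields
\[\sum_{t'\in I_i}g_j(t-t')\le m\bar g+\frac1{n\alpha\lambda_j}.\]
Multiply by $\alpha X_{ij}^2$ and sum over $j$.
\end{proof}

The next lemma contains all that we need about the dependence created by the schedule.

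\begin{lemma}\label{lem:conc}
There is an event $\cE$, determined by the covariates, with $\PP(\cE^c)\le T^{-3}$, and a number $\nu\le1/4$ with $\nu^2\le54\delta_1$, such that on $\cE$, for all $u$,
\[\|\Delta u\|_-\le\nu\|u\|_+,\qquad\alpha\sum_{t=1}^T(x_t^\top u_t)^2\le2\|u\|_+^2.\]
\end{lemma}

\begin{proof}
Let $A_i$ be block diagonal with blocks $\alpha X_iX_i^\top$ at the times $t\in I_i$ and zero elsewhere. Put $M_i=\cH^{-1/2}A_i\cH^{-1/2}$. These operators are independent and positive semi-definite, and they act on a fixed subspace of dimension $sT$. Each is a sum of rank-one terms with Gram matrix $\Gamma_i$, so $\|M_i\|\le\Lambda$. By \eqref{eq:norms}, $\sum_i\E M_i\leL\I$. Hence $\|M_i-\E M_i\|\le\Lambda$ and $\|\sum_i\E(M_i-\E M_i)^2\|\le\Lambda$.

The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} states that independent centered symmetric $N\times N$ matrices $W_i$ with $\|W_i\|\le\Lambda$ and $\|\sum_i\E W_i^2\|\le v$ satisfy
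\[\PP\Big(\Big\|\sum_iW_i\Big\|\ge y\Big)\le2N\exp\Big(-\frac{y^2}{2v+2\Lambda y/3}\Big).\]
Let $\nu^2=18\Lambda\log T$. By \eqref{eq:crude}, $\nu^2\le54\delta_1$, which is at most $1/16$ for small $c$. Since $\sum_i(M_i-\E M_i)=\cH^{-1/2}\Delta\cH^{-1/2}$, the event $\cE=\{\|\cH^{-1/2}\Delta\cH^{-1/2}\|\le\nu\}$ fails with probability at most $2sTe^{-\nu^2/(3\Lambda)}\le2T^{-4}\le T^{-3}$. The first claim holds on $\cE$ by definition. The second follows from \eqref{eq:norms} and $\langle u,\Delta u\rangle\le\nu\|u\|_+^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $\zeta_t=(\xi_t\xi_t^\top-\I)x_t$. Given the data and $\theta_0$, these vectors are independent and centered, with covariance $x_tx_t^\top+\|x_t\|^2\I$. Define
\[Z=\frac1T\sum_{t=1}^T\Sigma^{-1}\ep_{i_t}(x_t+\zeta_t).\]
We show that $\E\|Z\|_\Sigma^2=\cV_\ell/n$ and that the right-hand side of \eqref{eq:any} bounds $\E\|\bar\theta-\theta_\star-Z\|^2_\Sigma$. The theorem then follows from the triangle inequality.

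\emph{Step 1: linear statistics.} Let $Q_t$ be deterministic diagonal matrices. The vectors $\ep_iX_i$ are independent and centered, and the vectors $\ep_{i_t}\zeta_t$ are uncorrelated with them and with each other. Using $\|\sum_{t\in I_i}Q_t\|^2\le\ell\sum_{t\in I_i}\|Q_t\|^2$, we obtain
\begin{equation}\label{eq:lin}
\E\Big\|\frac1T\sum_t\Sigma^{-1}Q_t\ep_{i_t}(x_t+\zeta_t)\Big\|_\Sigma^2\le\frac{\ell\,\cV_\ell}{T^2}\sum_t\|Q_t\|^2,
\end{equation}
with equality if all $Q_t=\I$. In particular $\E\|Z\|_\Sigma^2=\cV_\ell/n$.

\emph{Step 2: the trajectory as a linear system.} Put $u_t=\theta^{(t-1)}-\theta_\star$ for $1\le t\le T+1$. Extend this by $u_t=0$ for $t\le0$ and $u_{t+1}=(\I-\alpha\Sigma)u_t$ for $t>T$. With $\rho_t=\ep_{i_t}-x_t^\top u_t$, the FGD recursion becomes
\begin{equation}\label{eq:system}
(\cL+\Delta)u=F,\qquad F_0=\theta_0-\theta_\star,\qquad F_t=\alpha\ep_{i_t}x_t+\alpha\rho_t\zeta_t\ \text{ for }t\in[T],
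\end{equation}
and $F_t=0$ otherwise. For any sequence $u$, let $\bar u$ be the average of $u_{t+1}$ over $T_0<t\le T$. By Jensen's inequality and \eqref{eq:norms},
\begin{equation}\label{eq:avg}
\|\bar u\|_\Sigma^2\le\frac2T\sum_{t>T_0}\|u_t\|_\Sigma^2\le\frac{2\|u\|_+^2}{\alpha T}.
\end{equation}
Suppose that square integrable scalars $y_t$ are determined by the data, $\theta_0$ and $\xi_1,\dots,\xi_{t-1}$. Given the data and $\theta_0$, the $y_t\zeta_t$ are martingale differences. As $G(0)\leL\bar g\I$ and $\E[\|\zeta_t\|^2|x_t]\le2bs$,
\begin{equation}\label{eq:mart}
\E\big[1_\cE\|(\alpha y_t\zeta_t)_{t\in[T]}\|_-^2\big]\le6\delta_2\,\alpha\sum_{t=1}^T\E[1_\cE y_t^2].
\end{equation}
The recursion is linear in the initial error and the noise. On $\cE$ we treat the two corresponding parts of $u$ separately. All second moments below are finite, since there are finitely many steps, with bounded covariates and Gaussian directions.

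\emph{Step 3: zero noise.} Let $\mu=\alpha\lambda/4$ and $v_t=e^{\mu t}u_t$. This sequence is square summable, and
\[((\cL+\Delta)v)_t=e^{\mu t}F_t+(1-e^{-\mu})v_{t+1}.\]
By \eqref{eq:norms}, the last term has $\|\cdot\|_-$-norm at most $\|v\|_+/4$. Together with Lemma \ref{lem:conc}, this gives $\|v\|_+\le2\|(e^{\mu t}F_t)_t\|_-$ on $\cE$. For $t\in[T]$ we have $e^{\mu t}F_t=-\alpha(x_t^\top v_t)\zeta_t$. Hence \eqref{eq:mart} and Lemma \ref{lem:conc} imply
\[\E[1_\cE\|v\|_+^2]\le8\bar g\,\E\|\theta_0-\theta_\star\|^2+96\delta_2\,\E[1_\cE\|v\|_+^2].\]
For small $c$ the last term can be absorbed. The first inequality in \eqref{eq:avg}, \eqref{eq:norms} and $\alpha\lambda T_0\ge6\log T$ then yield
\begin{equation}\label{eq:r1}
\E[1_\cE\|\bar u\|_\Sigma^2]\lesssim\frac{\bar g\,e^{-2\mu T_0}}{\alpha\lambda T}\MSPE(\theta_0)\lesssim T^{-3}\MSPE(\theta_0).
\end{equation}

\emph{Step 4: zero initial error.} Since the $\ep_iX_i$ are independent and centered, Lemma \ref{lem:kernel} gives
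\[\E\|(\alpha\ep_{i_t}x_t)_{t\in[T]}\|_-^2=\alpha\sum_{i=1}^n\E\Big[\ep_i^2\sum_{t,t'\in I_i}(\Gamma_i)_{t,t'}\Big]\le\alpha T\sigma^2\Lambda.\]
Put $U=\E[1_\cE\|u\|_+^2]$. On $\cE$ we have $\|u\|_+\le\frac43\|F\|_-$. Applying \eqref{eq:mart} with $\rho_t^2\le2\ep_{i_t}^2+2(x_t^\top u_t)^2$, we get $U\le4\alpha T\sigma^2\Lambda+48\delta_2(\alpha T\sigma^2+2U)$. For small $c$, therefore,
\begin{equation}\label{eq:U}
U\lesssim\alpha T\sigma^2(\delta_1+\delta_2).
\end{equation}
Let $u^0=\cL^{-1}F$, that is, $u^0_{t+1}=\sum_{j\le t}(\I-\alpha\Sigma)^{t-j}F_j$. Then $\cL(u-u^0)=-\Delta u$, so $\|u-u^0\|_+\le\nu\|u\|_+$ on $\cE$. By \eqref{eq:avg} and \eqref{eq:U},
\begin{equation}\label{eq:r2}
\E[1_\cE\|\bar u-\bar u^0\|_\Sigma^2]\lesssim\sigma^2\delta_1(\delta_1+\delta_2).
\end{equation}
With the deterministic diagonal matrices
\[K_t=\frac{T}{T-T_0}\,\alpha\Sigma\sum_{j=\max(t,T_0+1)}^T(\I-\alpha\Sigma)^{j-t},\qquad0\leL K_t\leL2\I,\]
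we can write
\[\bar u^0-Z=\frac1T\sum_t\Sigma^{-1}(K_t-\I)\ep_{i_t}(x_t+\zeta_t)-\frac1T\sum_t\Sigma^{-1}K_t(x_t^\top u_t)\zeta_t.\]
For $T_0<t\le T-T_0$ we have $K_t=\frac{T}{T-T_0}(\I-(\I-\alpha\Sigma)^{T-t+1})$, and thus $\|K_t-\I\|\le2T_0/T+T^{-6}$. For the other $2T_0$ indices, $\|K_t-\I\|\le1$. So $\sum_t\|K_t-\I\|^2\lesssim T_0$, and \eqref{eq:lin} controls the first sum. Given the data, the second sum is a martingale, and $\E[\|\Sigma^{-1}K_t\zeta_t\|_\Sigma^2|x_t]\le8b\tr\Sigma^{-1}$. Lemma \ref{lem:conc} and \eqref{eq:U} give
\begin{equation}\label{eq:r3}
\E[1_\cE\|\bar u^0-Z\|_\Sigma^2]\lesssim\frac{T_0}T\frac{\cV_\ell}n+\frac{b\tr\Sigma^{-1}}{T^2}\frac U\alpha\lesssim\frac{T_0}T\frac{\cV_\ell}n+\sigma^2(\delta_1+\delta_2)\frac{b\tr\Sigma^{-1}}T.
\end{equation}

\emph{Step 5: the complement of $\cE$.} Return to the full sequence $u$. Taking the expectation over $\xi_t$ only, and using $\alpha b(s+2)\le1$,
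\[\E_{\xi_t}\|u_{t+1}\|^2=\|u_t\|^2+2\alpha\rho_t(\ep_{i_t}-\rho_t)+\alpha^2(s+2)\|x_t\|^2\rho_t^2\le\|u_t\|^2+\alpha\ep_{i_t}^2.\]
Conditionally on the covariates, $\|\bar\theta-\theta_\star\|_\Sigma^2$ therefore has mean at most $(b/\lambda)\MSPE(\theta_0)+\alpha bT\sigma^2$. By Jensen's inequality, $\|Z\|_\Sigma^2$ has conditional mean at most $3\sigma^2b\tr\Sigma^{-1}$. In view of \eqref{eq:crude} and $\PP(\cE^c)\le T^{-3}$,
\begin{equation}\label{eq:r4}
\E[1_{\cE^c}\|\bar\theta-\theta_\star-Z\|_\Sigma^2]\lesssim T^{-2}\big(\MSPE(\theta_0)+\sigma^2\big).
\end{equation}
Since $L\ge s\ge1$, we have $T^{-2}\lesssim\delta_1^2$. Combining \eqref{eq:r1}, \eqref{eq:r2}, \eqref{eq:r3} and \eqref{eq:r4} finishes the proof.
\end{proof}

\section{Analysis of Selective Forward Gradient Descent}\label{app:sel}

Let $\psi(y)=\sign(y)\max(|y|-\tau,0)$, and define
\[p(u)=\PP(|\ep-u|>\tau),\qquad\varphi(u)=u\int_0^up(v)\,dv.\]
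The function $\varphi$ measures the progress made on a sample whose prediction is off by $u$. It also controls the variance of the update and the probability that the sample is repeated.

\begin{lemma}\label{lem:psi}
For all $u\in\R$ we have $u\,\E\psi(\ep-u)=-\varphi(u)$ and
\[\varphi(u)\ge qu^2,\qquad\E\psi(\ep-u)^2\le4qh^2+2\varphi(u),\qquad p(u)\le eq+\frac{2e\,\varphi(u)}{h^2}.\]
\end{lemma}

\begin{proof}
By symmetry $\E\psi(\ep)=0$, and the derivative of $u\mapsto\E\psi(\ep-u)$ is $-p(u)$. This proves the identity. As $f$ is symmetric and unimodal, $p(u)\ge p(0)=q$, which gives the first inequality.

The tail function $S(y)=\PP(\ep>y)$ of a log-concave density is log-concave, and $(\log S)'(\tau)=-1/h$. Thus $S(\tau+y)\le(q/2)e^{-y/h}$ for $y\ge0$, and $\log S$ is Lipschitz with constant $1/h$ on $(-\infty,\tau]$. The first fact gives $\E\psi(\ep)^2=4\int_0^\infty yS(\tau+y)\,dy\le2qh^2$. Since $\psi$ is nondecreasing and $1$-Lipschitz,
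\[\E\big(\psi(\ep)-\psi(\ep-u)\big)^2\le u\,\E[\psi(\ep)-\psi(\ep-u)]=\varphi(u).\]
The second inequality follows.

For the third, we may assume $u\ge0$, so that $S(\tau-u)\le p(u)\le2S(\tau-u)$. If $u\le h$, the Lipschitz bound gives $p(u)\le2eS(\tau)=eq$. If $u>h$, it gives $p(v)\ge S(\tau-u)/e\ge p(u)/(2e)$ for $v\in[u-h,u]$. Hence $\varphi(u)\ge h^2p(u)/(2e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Let $e_k=\theta_k-\theta_\star$ and $\gamma_k=s\alpha_k=4/(q\lambda(k+k_0))\le1/(7b)$. Lemma \ref{lem:one} with $s$ repetitions shows that
\[e_k=e_{k-1}+\psi(\ep_k-X_k^\top e_{k-1})D_k,\]
where $(X_k,D_k)$, $\ep_k$ and $e_{k-1}$ are independent and $\E[\|D_k\|^2|X_k]\le3\gamma_k^2\|X_k\|^2$. Put $V_k=\E\|e_k\|^2$ and $\varphi_k=\E\varphi(X_{k+1}^\top e_k)$. By Lemmas \ref{lem:one} and \ref{lem:psi},
\begin{align*}
V_k&\le V_{k-1}-2\gamma_k(1-\gamma_kb/2)\varphi_{k-1}+3\gamma_k^2\big(4qh^2\tr\Sigma+2b\varphi_{k-1}\big)\\
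&\le V_{k-1}-\gamma_k\varphi_{k-1}+12\gamma_k^2qh^2\tr\Sigma .
\end{align*}
Moreover $\varphi_k\ge q\MSPE(\theta_k)\ge q\lambda V_k$. We use the weighting of \cite{lacoste}. Apply the last bound to one half of $\gamma_k\varphi_{k-1}$, and multiply by $j(j-1)$, where $j=k+k_0$. This gives
\[j(j-1)V_k\le(j-1)(j-2)V_{k-1}-\frac{2(j-1)}{q\lambda}\varphi_{k-1}+\frac{192h^2\tr\Sigma}{q\lambda^2}.\]
Summing over $k\in[n]$ and using $\lambda V_0\le\MSPE(\theta_0)$,
\begin{equation}\label{eq:phi}
\sum_{k=0}^{n-1}(k+k_0)\varphi_k\le\frac{qk_0^2}2\MSPE(\theta_0)+\frac{96nh^2\tr\Sigma}{\lambda}.
\end{equation}
The weights $k+k_0$ sum to at least $n^2/2$. By Jensen's inequality, $\MSPE(\tilde\theta)$ is at most $2/(qn^2)$ times the right-hand side of \eqref{eq:phi}. This is the first claim.

Dividing \eqref{eq:phi} by $k_0=28b/(q\lambda)$ and using $\tr\Sigma\le b$, we get
\[\sum_{k<n}\varphi_k\le\frac{qk_0}2\MSPE(\theta_0)+\frac{24}7nqh^2.\]
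By Lemma \ref{lem:psi}, the expected number of repeated samples is at most
\[enq+\frac{2e}{h^2}\sum_{k<n}\varphi_k\le22nq+\frac{3qk_0}{h^2}\MSPE(\theta_0).\]
Each of them costs $s=\ell/q$ forward passes, and computing the residuals costs another $n\le n\ell$.
\end{proof}

\section{Proving Theorem \ref{thm:low}}\label{app:low}

We use the van Trees argument \cite{gill}. As in \cite{barnes}, the information that a constrained procedure can collect is governed by the tails of the score.

\begin{proof}[Proof of Theorem \ref{thm:low}]
Draw the coordinates of $\theta_\star$ independently from the density $a^{-1}\cos^2(\pi y/(2a))$ on $[-a,a]$, where $a=R/\sqrt d$. Then $\|\theta_\star\|\le R$, and the score $S_0$ of this prior has $\E\|S_0\|^2=\pi^2d^2/R^2$. The score of the complete data is $S_1=\sigma^{-2}\sum_i\ep_iX_i$. We may assume that the Bayes risk is finite. The estimator depends only on the data and the independent randomness, so integration by parts in $\theta_\star$ gives
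\begin{equation}\label{eq:vt}
\E[(\hat\theta-\theta_\star)^\top(S_0+S_1)]=d.
\end{equation}

Reveal the randomness in the following order. Start with $\theta_\star$, all $\ep_i$ and the randomness of the procedure. Next reveal $X_i^\top\theta_\star/\|\theta_\star\|$ for each $i$, which determines the labels. Then run the procedure. Orthonormalize each query against the directions already revealed for that sample, and omit it if it lies in their span. There are at most $nd$ steps in total.

Let $P_i$ be the projection onto the directions revealed so far for sample $i$. By induction over the steps, the vectors $(\I-P_i)X_i$ are conditionally independent given the past, and each is uniform on a sphere in the kernel of $P_i$ with squared radius at most $d$. Every newly revealed coefficient is thus conditionally centered. Its conditional second moment is at most $d/(d-j)$, where $j$ is the current rank of $P_i$.

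From now on $P_i$ denotes the projection at termination, and $N_i\le d$ its rank. Then $\sum_i\E N_i\le2n\ell$. The conditional expectation of $S_1$ given everything revealed is
\[S_2=\sigma^{-2}\sum_i\ep_iP_iX_i,\]
and $S_1$ can be replaced by $S_2$ in \eqref{eq:vt}. The vector $S_2$ is a sum of martingale differences, one for each step. Hence it is orthogonal to $S_0$ in $L^2$, and
\[\E\|S_2\|^2=\sigma^{-4}\sum_i\E[\ep_i^2\|P_iX_i\|^2]\le4\sigma^{-4}\sum_i\E[\ep_i^2N_i].\]
To see the inequality, note that the steps with $j\le d/2$ have conditional second moment at most $2$ and so contribute at most $2\E[\ep_i^2N_i]$. The other steps occur only if $N_i>d/2$, and their squared coefficients sum to at most $d\le2N_i$.

For a standard normal $g$ and $t\ge0$, we have $\E\max(g^2-t,0)\le4e^{-1}\E e^{(g^2-t)/4}\le3e^{-t/4}$. With $t=4\log(ed/\ell)$, this gives
\[\sum_i\E[\ep_i^2N_i]\le\sigma^2\big(2n\ell t+3nde^{-t/4}\big)\le10\sigma^2n\ell\log(ed/\ell).\]
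The Cauchy--Schwarz inequality in \eqref{eq:vt} now yields
\[d^2\le\E\|\hat\theta-\theta_\star\|^2\Big(\frac{\pi^2d^2}{R^2}+\frac{40n\ell\log(ed/\ell)}{\sigma^2}\Big).\]
Since $\Sigma=\I$, the expectation on the right is the prior average of $\MSPE(\hat\theta)$.
\end{proof}

\end{document}
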